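# Reverse Replay in Forward-Wired QIF Networks: Selecting the Recall Order with a Common Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporally asymmetric Hebbian (TAH) rule wires each memory to its successor, yet the hippocampus also replays sequences backward. We ask whether an input shared by all neurons can reverse recall in the Quadratic Integrate-and-Fire (QIF) network of Shimizu and Toyoizumi. Two obstructions suggest that it cannot. No common input reverses an infinitesimal forward wave, and no periodic input stabilizes a perfectly synchronous backward chain. Nevertheless, we prove that the exact firing-rate equations support exponentially stable reverse replay, with arbitrarily clean volleys, under a suitable periodic common input. This holds for any $P\ge3$ memories, sequential coupling $J_1>0$, recurrent coupling $J_2\ge0$ and positive heterogeneity. If $J_2>\sqrt P\,J_1$, the same holds for each of the $(P-1)!$ cyclic orders. A common input can also start the replay from almost every initial state. The inputs are designed for the given parameters and initial state, and we impose no bound on their amplitude.

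## 1 Introduction

Hippocampal place cells reactivate in both the experienced order and the opposite order [1,2]. Forward replay is expected if learning strengthens the synapses from each assembly to the next. Reverse replay is harder to explain. Models commonly obtain it from symmetric connections and a fatigue variable [3], and a recent model obtains it from transmission delays [4].

The network of Shimizu and Toyoizumi [5] has no backward excitation, fatigue or delay. Its assemblies of QIF neurons are connected by Hebbian and TAH weights and obey exact firing-rate equations (FREs) [6]. A modulatory current, identical for all neurons, switches replay on and off. This raises a simple question: can the same current also decide the *order* of replay?

Such a current cannot address any particular assembly. The assemblies also have identical parameters, so it cannot select one by resonance. Without coupling, it would never change the cyclic firing order of identical neurons.

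We show that the current can nevertheless override the stored order, provided that the neurons within each assembly are heterogeneous and the waveform is unrestricted. Reverse replay is then possible at every coupling strength. Every cyclic order is possible when the Hebbian coupling exceeds $\sqrt P$ times the sequential coupling. We also show that reversal is missed by the two usual simplifications, linearization about a homogeneous state and perfect synchrony.

## 2 Model

### 2.1 Firing-rate equations

We use the FREs of [5] with a common input $I(t)$:

$$
\begin{aligned}
\dot r_k&=\Delta/\pi+2r_kv_k,\\
\dot v_k&=v_k^2+\bar\eta+J_1(r_{k-1}-\bar r)+J_2r_k-(\pi r_k)^2+I(t).
\end{aligned}\tag{1}
$$

Here $r_k>0$ and $v_k$ are the rate and median voltage of population $k\in\mathbb Z/P\mathbb Z$, and $\bar r$ is the mean rate. The excitabilities are Lorentzian with median $\bar\eta$ and half-width $\Delta$. Unless stated otherwise,

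$$P\ge3,\qquad J_1>0,\qquad J_2\ge0,\qquad \Delta>0,\qquad \bar\eta\in\mathbb R.\tag{2}$$

Let $(Sw)_k=w_{k-1}$, and define

$$J=J_2\,\mathrm{Id}+J_1S,\qquad B_{kl}=S_{kl}-1/P,\qquad A=(J_2\,\mathrm{Id}+J_1B)/\pi .$$

With $z_k=v_k+i\pi r_k$ in the upper half-plane $\mathbb H$ and $u=\bar\eta+I$, system (1) becomes

$$\dot z_k=z_k^2+u(t)+i\Delta+(A\operatorname{Im}z)_k.\tag{3}$$

### 2.2 Order of replay

An *order* is a list $(k_1,\dots,k_P)$ of all the populations, extended periodically. The stored order is $(1,\dots,P)$, and the reverse order is $(P,\dots,1)$.

A solution *replays the order with error $\varepsilon$* if there are times $t_0<t_1<\cdots\to\infty$ such that

$$\Bigl|\int_{t_{n-1}}^{t_n}r_l\,dt-\delta_{l,k_n}\Bigr|<\varepsilon\qquad\text{for all }n\ge1\text{ and all }l.\tag{4}$$

Thus, in the $n$th window, population $k_n$ emits about one spike per neuron and the others are nearly silent. The windows leave no gaps, so no forward activity is hidden between them.

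## 3 Results

We first give two obstructions to reversal. We then state the main theorem and reduce it to four lemmas. The remaining proofs are in the appendices.

### 3.1 Small forward waves cannot be reversed

Let $(r(t),v(t))$ be a homogeneous solution of (1) under any continuous input. Consider a nonzero solution of the linearized equations of the form

$$(\delta r_k,\delta v_k)=\operatorname{Re}\bigl[(\hat r(t),\hat v(t))e^{-ik\theta}\bigr],\qquad \theta=2\pi j/P\in(0,\pi).$$

Its crest is at $k=\arg\hat r/\theta$. The crest velocity has the sign of $Q=\operatorname{Im}(\overline{\hat r}\,\hat v)$.

**Proposition 1.** *If $Q(t_0)\ge0$, then $Q(t)>0$ for all $t>t_0$. If instead $Q<0$ for all $t\ge0$, and $r(t)\le R$, then*
$$\int_0^\infty e^{2\Delta t/(\pi R)}|\hat r|^2\,dt<\infty.$$

At bounded rates, a backward wave must therefore turn forward or die out. Unlike the eigenvalue analysis in [5], this statement allows arbitrary time-dependent modulation.

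### 3.2 Perfectly synchronous reverse chains are unstable

The opposite simplification treats each assembly as a single neuron, $\dot V_k=V_k^2+u(t)$, with reset from $+\infty$ to $-\infty$. A spike of $l$ shifts $V_k$ by $J_1B_{kl}$ for each $k\ne l$.

**Proposition 2.** *Let $u$ be continuous and periodic. Suppose that a solution of this model has a period in common with $u$ and spikes at distinct times in the reverse order. Then the product of its Floquet multipliers exceeds one.*

### 3.3 Stable replay in reverse and in other orders

The full FREs escape both obstructions.

**Theorem 1.** *Assume (2), and choose an order such that either*

1. *it is the reverse order, or*
2. *it is arbitrary and $J_2>\sqrt P\,J_1$.*

*Let $\varepsilon>0$, and take any initial state at which the $P$ numbers $J_1r_{k-1}+J_2r_k$ are distinct. Then there is a smooth input $I(t)$, periodic from some time on, under which the solution of (1) converges to an exponentially stable periodic solution that replays the order with error $\varepsilon$.*

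The input is open-loop. Once it is fixed, all nearby states converge to the same replay. The condition on the initial state excludes only a null set. Some condition is necessary, because homogeneous states remain homogeneous.

Case 1 includes the synfire parameters of [5], namely $J_1=J_2=15$ and $P=8$. Case 2 includes their replay parameters $J_1=1.8$, $J_2=15$ and $P=10$. That network stores one sequence but can stably replay any of $9!=362{,}880$ cyclic orders.

### 3.4 Control of narrow volleys

We describe narrow volleys by writing $z_k=x_k+i\sigma y_k$ with $\sigma$ small. The positions $x_k$ determine the firing order, and the $y_k$ are rescaled widths. The chosen order corresponds to

$$\Omega=\{(x,y):\ x_{k_1}>\dots>x_{k_P},\ \ y_k>0\text{ for all }k\}.$$

Put $q_\xi(s)=(s-\xi)^2$ for real $\xi$, and $q_\infty=1$. For a real polynomial $f$ of degree at most two, write

$$[f]_k=f(x_k)\,\partial_{x_k}+f'(x_k)y_k\,\partial_{y_k}.$$

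We will see that the common input can imitate four kinds of vector fields:

$$
\begin{aligned}
M_f&=\sum_k[f]_k &&\text{(a common Möbius motion)},\\
Y_\xi&=\sum_kq_\xi(x_k)\,\partial_{y_k} &&\text{(broadening by heterogeneity)},\\
X_\xi&=\sum_{k,l}A_{kl}\frac{y_l}{q_\xi(x_l)}[q_\xi]_k &&\text{(input from the tails of the volleys)},\\
K_l&=\sum_kB_{kl}[q_{x_l}]_k &&\text{(the kick from volley }l).
\end{aligned}\tag{5}
$$

In particular, $X_\infty$ is the system $\dot x=Ay$, $\dot y=0$.

A *move* is the flow, for a positive time, of $M_f$, $Y_\xi$, $X_\xi$ or $h(x_l)K_l$, where $h\ge0$ is smooth. Moves may start at any point with $y\ge0$. During an $X_\xi$ move no position may equal $\xi$, and during a kick no other position may equal $x_l$. A *protocol* is a finite composition of moves. It defines a smooth map near its starting point.

A *loop* at $p$ is a protocol $\Phi$ that returns $p$ to itself along a trajectory in $\Omega$. We use three further terms.

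- The loop is *regular* if it contains a $Y$ move and the derivative of its endpoint with respect to the durations has rank $2P$.
- The loop is *attracting* if $D\Phi(p)$ has spectral radius less than one.
- A point is *generic* if the matrix $m_{kl}=B_{kl}(x_k-x_l)^2$ is invertible there.

**Lemma 1 (realization).** *Let $z^0\in\mathbb H^P$. Suppose that there is an attracting loop at $p$, and that protocols starting at $(A\operatorname{Im}z^0,0)$ come arbitrarily close to $p$. Then the conclusion of Theorem 1 holds for the initial state $z^0$.*

**Lemma 2 (steering).** *Let $x$ and $x'$ each have distinct coordinates. Protocols starting at $(x,0)$ come arbitrarily close to $(x',0)$. If $x$ and $x'$ are ordered alike, one of them reaches $(x',0)$ exactly and preserves the order throughout.*

**Lemma 3 (closing the loop).** *In either case of Theorem 1, there is a regular loop at a generic point $p\in\Omega$. Moreover, a protocol reaches $p$ from some $(x,0)$ with distinct positions.*

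**Lemma 4 (stabilization).** *If there is a regular loop at a generic point, then there is an attracting loop at that point.*

*Proof of Theorem 1.* Lemmas 3 and 4 give an attracting loop at a point $p$ that is reachable from some $(x,0)$. The hypothesis on the initial state says that $A\operatorname{Im}z^0$ has distinct coordinates. By Lemma 2 and continuity, protocols starting at $(A\operatorname{Im}z^0,0)$ come arbitrarily close to $p$. Lemma 1 now applies. ∎

## 4 Discussion

The effect of a common input on the recall order depends on the regime:

- **Small waves:** no input turns a forward wave backward.
- **Perfect synchrony:** periodic reverse chains are unstable under every periodic input.
- **Volleys of positive width:** a suitable input starts and stabilizes reverse replay for all parameters in (2), and any order when $J_2>\sqrt P\,J_1$.

*Comparison to previous frameworks.* The closest result on replay is that of Reich et al. [4], who obtain reverse waves in a neural field with asymmetric plasticity. Their waves persist without input, but they require delays and are triggered by a spatially patterned cue. Ours need continuing input but neither delays nor a patterned cue. Elisha et al. [7] found that a global input can reverse phase waves in an open chain of Wilson–Cowan oscillators. Lober et al. [8] use background input to regulate replay speed.

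In control theory, Li et al. [9] proved that one input controls uncoupled theta neurons with distinct positive baseline currents. Orieux et al. [10] established local controllability of exact mean-field models near an existing limit cycle. Theorem 1 treats any number $P\ge3$ of identical coupled populations. It creates the periodic orbit, makes it attracting without feedback, and reaches it from almost every state.

Several of our tools are classical. The moving frame in Appendix B comes from the Möbius structure of commonly driven oscillators [11]. Appendix D uses the Lie saturation method [12], in the spirit of vibrational control [13]. Proposition 1 is a Wronskian identity, and the invariant behind Proposition 2 is a squared lambda length [14].

*Mechanistic insights.* A narrow volley has a tail of neurons that fire early or late. The input can make the network linger between volleys, so that these few spikes determine the relative motion of the populations. This is the field $X_\xi$, and the synchronous model has no counterpart to it. Small differences in width then act as a population-specific signal, although the external input is uniform.

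Heterogeneity supplies the contraction. With respect to the volume $\prod_k r_k^{-2}dr_k\,dv_k$, the divergence of (1) is $-(2\Delta/\pi)\sum_k1/r_k$ for every input. Hence no periodic solution with positive rates is exponentially stable when $\Delta=0$.

*Biological implications.* Within this model, observing reverse replay does not imply backward synapses or an assembly-specific cue. That inference needs additional assumptions on the strength or shape of the modulation.

*Limitations and future work.* Theorem 1 is an existence result for the FREs. Its inputs are strong, rapid and finely structured, and one input period may contain many passes through the sequence. We do not estimate their amplitude or the size of the basin, and we do not claim that they are physiological. We also leave open whether all orders are possible when $J_2\le\sqrt P\,J_1$.

## 5 Conclusion

TAH connectivity gives small waves and perfectly synchronous chains a preferred direction. It does not fix the order of recall in the heterogeneous FREs. There, an unrestricted common input can produce stable reverse replay, and it can select any cyclic order if $J_2>\sqrt P\,J_1$.

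## A Proofs of the two obstructions

*Proof of Proposition 1.* The mode has zero spatial mean, so

$$\dot{\hat r}=2v\hat r+2r\hat v,\qquad \dot{\hat v}=2v\hat v+(J_2+J_1e^{i\theta}-2\pi^2r)\hat r.$$

It follows that $\frac d{dt}\arg\hat r=2rQ/|\hat r|^2$ wherever $\hat r\ne0$. With $E(t)=\exp(-4\int_0^tv)$, we also obtain

$$\frac d{dt}(EQ)=J_1\sin\theta\;E\,|\hat r|^2 .$$

For a nonzero solution, $\hat r$ cannot vanish on an interval. Thus $EQ$ is strictly increasing, which proves the first claim.

If $Q$ stays negative, then $\int_0^\infty E|\hat r|^2dt<\infty$. The rate equation gives

$$E(t)=\frac{r(0)^2}{r(t)^2}\exp\Bigl(\frac{2\Delta}\pi\int_0^t\frac{ds}{r(s)}\Bigr)\ge\frac{r(0)^2}{R^2}e^{2\Delta t/(\pi R)},$$

which proves the second claim. ∎

*Proof of Proposition 2.* Regard the voltages as points of the circle $\mathbb R\cup\{\infty\}$. Transport a positive tangent vector $e_k$ along $V_k(t)$, keeping the times of incoming spikes fixed.

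In the full linearization, a change in the spike time of $l$ adds multiples of the $l$th perturbation to the other components. This does not change the determinant. Hence the product of the multipliers over a period $T$ is $\prod_ke_k(T)/e_k(0)$.

The quantity
$$\Lambda_k=\frac{(V_{k+1}-V_k)^2}{e_ke_{k+1}}$$
is unchanged when one Möbius map acts on both neurons. It is therefore constant between spikes and at spikes that shift both neurons equally. It is also unchanged at a spike of $k$ or $k+1$, since a translation fixes $\infty$ with derivative one.

The only remaining event is a spike of $k-1$, which reduces $V_{k+1}-V_k$ by $J_1$. Afterwards, the two neurons receive identical input until one of them fires. In the reverse order $k+1$ fires first, so the difference is still positive after the reduction. Thus $\Lambda_k$ strictly decreases.

The voltages return after one period while $\prod_k\Lambda_k$ decreases. Hence $\prod_ke_k$ increases. ∎

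## B Realization of protocols by a common input

We prove Lemma 1.

*An exact moving frame.* Given a smooth function $\rho(\varphi)>0$, define time by $dt=\rho\,d\varphi$. The functions $\sqrt\rho\cos\varphi$ and $\sqrt\rho\sin\varphi$ have Wronskian one with respect to $t$. Both solve $\ddot\psi+u\psi=0$ for

$$u=\rho^{-2}-\rho^{-1/2}\frac{d^2}{dt^2}\rho^{1/2}.$$

Use this $u$ in (3). Put $c_\varphi(Z)=\cos\varphi-Z\sin\varphi$, and substitute

$$z_k=\frac{\sin\varphi+Z_k\cos\varphi}{\rho\,c_\varphi(Z_k)}-\frac{\rho'}{2\rho^2}.\tag{B.1}$$

For fixed $Z_k$, the right side is $-\dot\psi/\psi$ with $\psi=\sqrt\rho\,c_\varphi(Z_k)$, so it solves $\dot z=z^2+u$. As a function of $Z_k$, it is a real Möbius map with derivative $\psi^{-2}$. Consequently, (3) is equivalent to

$$\frac{dZ_k}{d\varphi}=\rho\,c_\varphi(Z_k)^2\sum_lA_{kl}\frac{\operatorname{Im}Z_l}{|c_\varphi(Z_l)|^2}+\Delta\rho^2\,i\,c_\varphi(Z_k)^2 .\tag{B.2}$$

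Write the right side as $\rho\,\mathcal X_\varphi+\Delta\rho^2\,\mathcal Y_\varphi$. With $\xi=\cot\varphi$, the spike count is

$$r_k\,dt=\frac1\pi\frac{\operatorname{Im}Z_k}{|Z_k-\xi|^2}\,|d\xi|.\tag{B.3}$$

*One lap.* We imitate three types of fields on $\mathbb H^P$:

- $\mathcal M_f$, given by $\dot z_k=f(z_k)$;
- $\mathcal X_\nu=\int\mathcal X_\varphi\,d\nu(\varphi)$, for a finite positive measure $\nu$ on $[0,\pi]$;
- $\mathcal Y_{\varphi_0}$, for $\varphi_0\in[0,\pi)$.

A *lap* runs over $0\le\varphi\le\varphi_1$, with $\rho(0)=1$ and $\rho'(0)=0$. By (B.1), it starts with $z=Z$ and ends with $z=g(Z)$ for a real Möbius map $g$. The end values $(\varphi_1,\rho,\rho')$ near $(\pi,1,0)$ are local coordinates for $g$ near the identity, because their variations give the independent fields $1+Z^2$, $-Z$ and $-1/2$.

For small $\tau>0$, choose the lap as follows.

- For $\mathcal M_f$, take $\rho=\tau^2$, and let $g$ be the time-$\tau$ flow of $f$.
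- For $\mathcal X_\nu$, take $g=\mathrm{id}$ and $\rho=\tau\nu_\tau$. Here the $\nu_\tau$ are smooth positive densities of size $O(\tau^{-1/2})$ that converge weakly to $\nu$.
- For $\mathcal Y_{\varphi_0}$, take $g=\mathrm{id}$. Let $\rho$ be $\tau^2$ plus a bump at $\varphi_0+\tau$ of width $\tau^3$ and height $O(\tau^{-1})$, normalized so that $\Delta\int\rho^2d\varphi=\tau$.

In each case, meet the end conditions by changing $\rho$ on two end intervals of length $\tau^2$, keeping $0<\rho\le2$ there.

Now $\int(\rho+\rho^2)\,d\varphi=O(\tau)$, so $Z(\varphi)=Z(0)+O(\tau)$. Integrating (B.2) shows that the lap map is $\mathrm{id}+\tau\mathcal F+o(\tau)$, where $\mathcal F$ is the chosen field. Both estimates hold in $C^1$ on compact sets of initial states. By the convergence of Euler's method, $n$ laps with $\tau=s/n$ approximate the time-$s$ flow of $\mathcal F$ in $C^1$, and they follow its trajectories uniformly.

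*Narrow volleys.* Write $z=x+i\sigma y$ and let $\sigma\to0$. In the coordinates $(x,y)$, with $\xi=\cot\varphi$, direct expansion gives

$$\mathcal M_f\to M_f,\qquad \sigma^{-1}\mathcal X_\varphi\to X_\xi,\qquad \sigma\mathcal Y_\varphi\to\text{a positive multiple of }Y_\xi .$$

During a kick $h(x_l)K_l$, the position $x_l$ is constant. We may therefore cut off $h$ outside a neighborhood of it that no other position visits. Let $\nu$ correspond to the measure $h(\xi)\,d\xi/J_1$. Then

$$(\mathcal X_\nu)_k=\frac\pi{J_1}\sum_jA_{kj}\bigl(z_k^2H_0(z_j)-2z_kH_1(z_j)+H_2(z_j)\bigr),$$

where $H_n$ is the Poisson integral of $\xi^nh(\xi)$. These real functions are smooth up to the real axis, with boundary values $x^nh(x)$. Hence $\mathcal X_\nu\to h(x_l)K_l$.

All these limits hold in $C^1$ near the trajectory of the move, up to and including $y=0$.

*Choice of the input.* Choose a norm and a closed ball $U$ about $p$ on which the attracting loop satisfies $\|D\Phi\|\le c<1$. Take $U$ so small that its trajectories stay in a compact subset of $\Omega$. Every map sufficiently $C^1$-close to $\Phi$ is a contraction of $U$ into its interior. Choose also a protocol $\Xi$ that takes $(A\operatorname{Im}z^0,0)$ into the interior of $U$.

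Fix $\sigma$ so small that the corresponding compositions of flows on $\mathbb H^P$ keep these properties, for starting points near $(A\operatorname{Im}z^0,0)$ in the case of $\Xi$. The flow of $\mathcal X_0$ for time $s$, followed by scaling by $1/s$, takes $z^0$ to
$$A\operatorname{Im}z^0+z^0/s.$$
For large $s$, the flows corresponding to $\Xi$ carry this point into the interior of $U$.

Now replace all the flows by sufficiently fine laps, and repeat the laps for $\Phi$ periodically. The solution from $z^0$ enters $U$, on which the period map is a contraction. It therefore converges to an exponentially stable periodic solution.

It remains to count spikes. During each lap of this solution, $\xi$ descends through the real line, up to an $O(\tau)$ error in the final angle. Cut the lap into $P$ windows at the midpoints between consecutive positions $x_k$. These positions are uniformly separated and the $y_k$ are bounded. By (B.3), the errors in (4) are at most $C\sigma+C_\sigma\tau$. They are below $\varepsilon$ if $\sigma$, and then $\tau$, were chosen small enough.

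The input $I=u-\bar\eta$ is bounded and piecewise smooth. Smooth it by a change that is small in $L^1$ on the initial segment and on each period. This changes trajectories and their derivatives arbitrarily little, so all the conclusions persist. ∎

## C Construction of loops

*Pure kicks.* Put $d_k=x_k-x_{k-1}$ and

$$K'_k=[q_{x_{k-1}}]_k=d_k^2\,\partial_{x_k}+2d_ky_k\,\partial_{y_k}.$$

On the invariant hyperplane $x_{k-1}=c$, we have $K'_k=K_{k-1}+M_{q_c/P}$, and the two summands commute. By alternating short moves, we can therefore reach the endpoint of any trajectory of $K'_k$ with distinct positions, without changing their order.

*Proof of Lemma 2.* Suppose first that $x$ and $x'$ are ordered alike. Translate all positions below $\min_kx'_k$. Then raise them to their targets by pure kicks, starting with the highest. The widths remain zero.

It remains to exchange two adjacent positions $x_k<x_j$. Choose $x^*$ with $x_k^*=x_j^*$ and with the other strict inequalities unchanged. Since $P\ge3$, we have $x^*_{k-1}\ne x^*_{j-1}$. Take $\xi=x^*_{j-1}$. Applying $Y_\xi$ for time $\delta$ and then $X_\infty$ for time $s/\delta$ gives

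$$(x,0)\mapsto\bigl(x+sAq_\xi(x),\ \delta q_\xi(x)\bigr),$$

where $q_\xi$ acts on each coordinate. At $x^*$, the $k$th component of $Aq_\xi$ exceeds the $j$th by $J_1q_\xi(x^*_{k-1})/\pi>0$. Fix a small $s$, and first steer $x$ close to $x^*$. The two moves then exchange $j$ and $k$ and nothing else. Let $\delta\to0$. By continuity of protocols, such approximate exchanges can be composed. ∎

*Generic points are dense.* It suffices to show that the polynomial $\det m(x)$ is nonzero at one complex point. Let $\zeta=e^{i\theta}$ with $\theta=2\pi/P$. At $x_k=\zeta^k$, the matrix $(\zeta^{-k-l}m_{kl})$ is circulant, with eigenvalues

$$(2\cos\theta-2)\zeta^{-j}+2\delta_{j,0}-\delta_{j,1}-\delta_{j,-1},\qquad j\in\mathbb Z/P\mathbb Z.$$

For $j=0$ this is $2\cos\theta$. For $j=\pm1$ it is nonreal, and for the other $j$ it is clearly nonzero. This settles $P\ne4$. For $P=4$, the point $x=(0,1,0,1)$ gives the invertible matrix $\frac34S-\frac14S^{-1}$.

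*The fields span.* Let $\mathcal C(p)$ be the convex cone generated by the values of the fields (5) at $p\in\Omega$. It contains the vector space of all $M_f(p)$. Modulo that space, global inhibition drops out:

$$K_{k-1}\equiv K'_k,\qquad \pi X_\xi\equiv\sum_k\Bigl(\frac{J_2y_k}{q_\xi(x_k)}+\frac{J_1y_{k-1}}{q_\xi(x_{k-1})}\Bigr)[q_\xi]_k.\tag{C.1}$$

Write a covector as $\lambda=\sum_k(\alpha_k\,dx_k+\beta_k\,dy_k/y_k)$, so that $\lambda([f]_k)=\alpha_kf(x_k)+\beta_kf'(x_k)$.

Suppose that $\lambda$ annihilates $\mathcal C(p)$. The kicks give $\alpha_kd_k+2\beta_k=0$. The coefficient of $(x_l-\xi)^{-1}$ in the rational function $\pi\lambda(X_\xi)$ is then $2y_l(J_2\beta_l-J_1\beta_{l+1})$. It must vanish, so the $\beta_k$ are all zero or all of one sign. Since $\lambda(Y_\infty)=\sum_k\beta_k/y_k=0$, we get $\beta=0$ and hence $\alpha=0$.

Thus $\mathcal C(p)$ has nonempty interior. In particular, we can append $2P$ arbitrarily short moves with independent fields to any protocol ending in $\Omega$. The endpoint then has full rank in the durations, and it can be chosen generic.

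*Proof of Lemma 3, case 1.* Take $x=(-R,-1,3,4,\dots,P)$ with $R$ large, and take $y=\mathbf 1$. Let $L=\{(Jw,0):w\in\mathbb R^P\}$. We claim that

$$\mathcal C(x,\mathbf 1)+L=\mathbb R^{2P}.\tag{C.2}$$

Otherwise, some $\lambda\ne0$ vanishes on $L$ and is nonnegative on the cone. It satisfies

$$
\begin{gathered}
J_2\alpha_k+J_1\alpha_{k+1}=0,\qquad d_k(\alpha_kd_k+2\beta_k)\ge0,\qquad \sum_k\beta_k\ge0,\\
\sum_k\bigl(\alpha_kf(x_k)+\beta_kf'(x_k)\bigr)=0\quad\text{whenever }\deg f\le2.
\end{gathered}
$$

If $\alpha=0$, then $\beta_1\le0\le\beta_k$ for $k\ge2$. Taking $f=q_c$ with $x_1<c<x_2$ forces $\beta=0$, a contradiction.

If $\alpha\ne0$, the first relation forces $J_1=J_2$, $P$ even, and $\alpha_k=c(-1)^{k-1}$. Taking $f(s)=s$ gives $\sum_k\alpha_kx_k\le0$, so $c>0$. Normalize $c=1$. The kick inequalities give $\beta_2\ge(R-1)/2$ and $\beta_k\ge-2$ for $k\ge3$. Taking $f=q_{-R}/(2R)$ gives

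$$\sum_{k\ge2}\beta_k(1+x_k/R)=R/2+O(1),$$

with constants depending only on $P$. Hence $\beta_2=R/2+O(1)$, and $\beta_k=O(1)$ for $k\ge3$.

Put $T_k=\lambda([q_0]_k)$. Then $T_2=-R+O(1)$, and $T_k=O(1)$ for $k\ge3$. Since $\sum_kT_k=0$, we have $T_1=R+O(1)$. By (C.1),

$$\frac\pi{J_1}\lambda(X_0)=\sum_kT_k(x_k^{-2}+x_{k-1}^{-2})=R(P^{-2}-1)+O(1)<0.$$

This contradiction proves (C.2).

Apply (C.2) to the negative of an interior vector of the cone. This shows that some $(-Jw,0)$ lies in the interior of $\mathcal C(x,\mathbf 1)$. It is then interior to a cone generated by finitely many of the fields. Hence $\mathcal C(p)$ contains a fixed neighborhood of $(-Jw,0)$ for all $p$ near $(x,\mathbf 1)$.

By (C.2), some vector in $\mathcal C(x,\mathbf 1)$ has $y$-component $w$. Start at $(x,0)$, apply $Y_\infty$ for time one, and follow this vector to first order by short moves. We reach

$$p=\bigl(x+O(\delta),\ \mathbf 1+\delta w+O(\delta^2)\bigr).$$

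Since $J\mathbf 1$ is a constant vector, (C.1) gives $\pi\delta^{-1}X_\infty(p)\equiv(Jw+O(\delta),0)$. For small $\delta$, the origin is therefore interior to $\mathcal C(p)$, and $\mathcal C(p)=\mathbb R^{2P}$. This is an open condition, so after further short moves we may assume that $p$ is generic.

We can now choose fields $F_1,\dots,F_n$ from (5) that include $Y_\infty$, span at $p$, and satisfy $\sum_jc_jF_j(p)=0$ with all $c_j>0$. The map

$$(s,c)\mapsto s^{-1}\bigl(e^{sc_nF_n}\cdots e^{sc_1F_1}(p)-p\bigr)$$

extends smoothly to $s=0$. There it equals $\sum_jc_jF_j(p)$ and has full rank in $c$. The implicit function theorem gives a regular loop for small $s>0$. ∎

*Proof of Lemma 3, case 2.* Let $n_k\in\{1,\dots,P\}$ be the rank of $x_k$ in $\Omega$, counted from below. Call $k$ an *ascent* if $n_k>n_{k-1}$, and a *descent* otherwise. Put $\kappa=J_1/J_2$ and $w=J^{-1}n$, so that

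$$J_2w_k=\sum_{j\ge0}(-\kappa)^jn_{k-j}.$$

Let $a$ be an ascent and $b$ a descent with $n_a>n_b$. Then $n_{a-1}-n_{b-1}\le n_a-n_b-2$, and hence

$$J_2(w_a-w_b)\ge(1-\kappa)(n_a-n_b)+2\kappa-\frac{(P-1)\kappa^2}{1-\kappa}\ge\frac{1-P\kappa^2}{1-\kappa}>0.\tag{C.3}$$

The index of rank one is a descent, so we may define

$$x_k=\max\{w_b:\ b\text{ a descent},\ n_b\le n_k\}+\epsilon\,n_k.$$

These positions have the required order. For small $\epsilon>0$, (C.3) shows that $w_k-x_k$ is positive at ascents and negative at descents. It therefore has the sign of $d_k$.

Starting at $(x,0)$, apply $Y_{-2/\delta}$ for time $\delta^2/4$, which gives $y_k=(1+\delta x_k/2)^2$. Then apply each $K'_k$ for the positive time $\delta(w_k-x_k)/(2d_k)$. The positions change by $O(\delta)$, and

$$y=\mathbf 1+\delta w+O(\delta^2),\qquad Jy=(J_1+J_2)\mathbf 1+\delta n+O(\delta^2).$$

For small $\delta$, the vector $Ay$ is thus ordered like the positions. After appending short moves, we obtain a protocol $\Xi$ from $(x,0)$ to a generic point $p=(x',y')$ with the same property. Its endpoint has full rank in the durations.

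From $p$, apply $X_\infty$ for time $s$ and then scale by $1/s$. The trajectory stays in $\Omega$, and its endpoint

$$(Ay'+x'/s,\ y'/s)$$

tends to $(Ay',0)$ as $s\to\infty$. Follow this by the order-preserving protocol of Lemma 2 from $(Ay',0)$ to $(x,0)$. For large $s$, we arrive arbitrarily close to $(x,0)$, still within $\Omega$. By the implicit function theorem, a small change in the durations of $\Xi$ takes us exactly back to $p$. The resulting loop is regular. ∎

## D Stabilization of loops

We prove Lemma 4. The main step is to show that protocols can apply any volume-preserving linear map to perturbations while hardly moving the base point.

*Attainable linear maps.* Write $p\xrightarrow{G}p'$ if there are protocols $\Psi_n$, with trajectories in $\Omega$, such that $\Psi_n(p)\to p'\in\Omega$ and $D\Psi_n(p)\to G$. For fixed $p$, this relation is closed in $(p',G)$. It also respects composition, since each protocol is smooth near its starting point.

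Thus $\Gamma(p)=\{G:p\xrightarrow{G}p\}$ is a closed semigroup containing the identity. Its units form a closed subgroup of $GL_{2P}(\mathbb R)$, with Lie algebra

$$\mathfrak g(p)=\{N:e^{tN}\in\Gamma(p)\text{ for all }t\in\mathbb R\}.$$

We show that $\mathfrak g(p)\supset\mathfrak{sl}_{2P}(\mathbb R)$ at generic points. Below, $b\otimes c$ denotes the map $w\mapsto c(w)b$.

*A differentiation rule.* Let $N=b\otimes c$ be smooth, with $c(b)=0$ and $N(p')\in\mathfrak g(p')$ for all $p'$ near $p$. Let $F$ be a field from (5) defined near $p$. We claim that the Lie derivative satisfies

$$\mathcal L_FN=[F,b]\otimes c+b\otimes\mathcal L_Fc\ \in\ \mathfrak g(p).\tag{D.1}$$

Let $\phi_s$ be the flow of $F$, and let $N_s=b_s\otimes c_s$ be the pullback of $N$ to $p$ under $\phi_s$. For small $s>0$ and all real $\alpha,\beta$, the point $p$ is related to $\phi_s(p)$ by the matrix

$$D\phi_s\,(\mathrm{Id}+\beta N_s)(\mathrm{Id}+\alpha N_0).$$

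Write $c_s(b_0)=\gamma s+O(s^2)$. For small real $t$, choose $\beta=t/s$ and $\alpha=-\beta/(1+\beta c_s(b_0))$. The product of the last two factors is then

$$\mathrm{Id}+\beta(N_s-N_0)+\alpha\beta\,c_s(b_0)\,(b_s-b_0)\otimes c_0.$$

Letting $s\to0$, we obtain

$$\mathrm{Id}+t\,\mathcal L_FN-\frac{t^2\gamma}{1+t\gamma}[F,b]\otimes c\ \in\ \Gamma(p).$$

Replace $t$ by $t/n$, take the $n$th power, and let $n\to\infty$. This proves (D.1).

*Maps generated by kicks.* Put $E_{kl}=K_k\otimes dx_l$. Since $dx_k(K_l)=m_{kl}$, we have

$$E_{ij}E_{kl}=m_{jk}E_{il},\qquad \operatorname{tr}E_{kl}=m_{lk}.$$

Apply $h(x_l)K_l$ for time one, with $h'(x_l)=t$ and $h(x_l)\to0^+$ at the base point. The derivative tends to $\mathrm{Id}+tE_{ll}=e^{tE_{ll}}$. Hence $E_{ll}\in\mathfrak g$ at every point of $\Omega$.

For $k\ne l$, the entry $m_{lk}$ is nonzero, and $\hat E_{kl}=E_{kl}/m_{lk}$ has trace one. We compute

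$$[E_{kk},E_{ll}]=m_{kl}m_{lk}(\hat E_{kl}-\hat E_{lk}).$$

Thus $\hat E_{kl}\equiv\hat E_{lk}$ modulo $\mathfrak g$. Using this, for distinct $j,k,l$,

$$[E_{jj},[E_{kk},E_{ll}]]\equiv(m_{jk}m_{kl}m_{lj}+m_{kj}m_{lk}m_{jl})(\hat E_{jl}-\hat E_{jk}).$$

The two products in the coefficient contain the same squared differences. Each entry of $B$ equals $-1/P$ or $-(1-P)/P$. The coefficient is therefore a nonzero multiple of $(1-P)^a+(1-P)^b$ for some integers $a,b\ge0$, and this is nonzero because $P\ge3$.

It follows that all the $\hat E_{kl}$ are congruent modulo $\mathfrak g$. Hence $\mathfrak g$ contains every traceless linear combination of the $E_{kl}$.

*From positions to widths.* Apply (D.1) to $E_{ll}$ and $Y_\xi$. It gives $W\otimes dx_l\in\mathfrak g$, where

$$W=\sum_kB_{kl}\bigl(2(x_k-x_l)q(x_k)-(x_k-x_l)^2q'(x_k)\bigr)\partial_{y_k}$$

and $q=q_\xi$. By linearity, the same holds for every $q$ of degree at most two. At the given point, choose $q(s)=s-x_l$. Then $W$ becomes $W_l=\sum_km_{kl}\partial_{y_k}$. For $k\ne l$,

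$$[W_l\otimes dx_l,E_{kk}]=m_{lk}\,W_l\otimes dx_k,$$

so all the maps $W_l\otimes dx_k$ lie in $\mathfrak g$.

At a generic point, the vectors $K_l$ and $W_l$ form a basis. There $\mathfrak g$ contains the space $\mathfrak h$ of all traceless matrices whose $y$-columns vanish.

*From widths to positions.* For $j\ne l$, the constant field $\partial_{x_j}\otimes dx_l$ belongs to $\mathfrak h$, and generic points form an open set. Apply (D.1) to this field with $F=X_\xi$. The result is traceless, being a Lie derivative of a traceless field. Subtracting an element of $\mathfrak h$ leaves

$$\partial_{x_j}\otimes\sum_nA_{ln}\frac{(x_l-\xi)^2}{(x_n-\xi)^2}\,dy_n\ \in\ \mathfrak g.$$

Given $j$ and $n$, choose $l\notin\{j,n\}$. Multiply by $(x_n-\xi)^2$ and let $\xi\to x_n$. Since $A_{ln}\ne0$, we obtain $\partial_{x_j}\otimes dy_n\in\mathfrak g$.

Both off-diagonal $P\times P$ blocks now lie in $\mathfrak g$, and they generate $\mathfrak{sl}_{2P}(\mathbb R)$. Since $SL_{2P}(\mathbb R)$ is connected, it is contained in $\Gamma(p)$.

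*The attracting loop.* Consider the volume $\prod_ky_k^{-2}dx_k\,dy_k$. Each $[f]_k$ preserves it when the coefficients of $f$ do not depend on $(x_k,y_k)$. This covers $M_f$ and the kicks. The shear $X_\infty$ preserves it as well, and so do its Möbius conjugates $X_\xi$. The divergence of $Y_\xi$ is $-2\sum_kq_\xi(x_k)/y_k<0$.

A regular loop $\Phi$ at $p$ therefore has $d=\det D\Phi(p)\in(0,1)$. Put

$$G=d^{1/(2P)}D\Phi(p)^{-1}\in SL_{2P}(\mathbb R),$$

and choose protocols with $\Psi_n(p)\to p$ and $D\Psi_n(p)\to G$. By regularity and the implicit function theorem, changes in the durations that tend to zero give protocols $\Phi_n$ with $\Phi_n(\Psi_n(p))=p$. The loops $\Phi_n\circ\Psi_n$ satisfy

$$D(\Phi_n\circ\Psi_n)(p)\longrightarrow d^{1/(2P)}\,\mathrm{Id},$$

so they are attracting for large $n$. ∎
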